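# How Often Must the Weights Be Revised?

Claude

*Autonomous unpublished manuscript*

## The Round Complexity of Compromise Solutions under Symmetric Norms

**Problem Definition:** A platform with $K$ performance metrics seeks a lottery over weighted-sum policies whose expected performance is close to the utopia point. Debt-based policies find one by revising the weights after every observation. Revisions must happen one after another, whereas tests of different weights can run side by side. We ask how close the platform can get in $R$ rounds of $N$ tests, when its only access to the market is a black box that solves weighted-sum problems exactly.

**Methodology/Results:** For every symmetric norm, we determine the best worst-case ratio between the attained distance to the utopia point and the least possible distance, up to factors polylogarithmic in $K$, $R$ and $N$. A debt policy with randomly perturbed weights attains this ratio. For a fixed $\ell_p$ norm with $1<p\le\infty$, a fixed relative accuracy, and polynomially many tests per round, the number of rounds required is
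$$\tilde\Theta\Big(\frac KN+K^{\max\{\frac13,\ \frac{p-1}{2p-1}\}}\Big),$$
where the exponent equals $1/2$ at $p=\infty$. The upper bound extends to multi-period problems with an exact dynamic programming solver, and to sampled feedback with an additive error.

**Managerial Implications:** Randomized weights are useful during calibration as well as at deployment. Under the Euclidean distance, testing one weight at a time takes about $K$ rounds in the worst case. Up to logarithmic factors, the same number of tests can be arranged in $K^{1/3}$ rounds, and no polynomial testing budget does better.

*Key words:* Multi-objective Optimization; Compromise Solution; Randomized Weights; Round Complexity

## 1. Introduction

A ride-sourcing platform cares about revenue, service quality and pick-up distance. If it also tracks each district and each group of drivers, it can have a very large number of key performance indicators (KPIs). Its dispatcher optimizes a weighted sum of them, and the weights are tuned through simulations or field experiments.

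Lyu et al. (2024) gave a principled tuning method. The *debt* of a KPI is its shortfall from the utopia point, whose coordinates are the separately optimized KPI values. Their policy computes a weight vector from past debts, observes one outcome, and repeats. A lottery over the first $M$ weight vectors comes within an additive $O(M^{-1/2})$ of the least $\ell_p$ distance to the utopia point. The constant depends on $K$ and on the ranges of the KPIs.

Two features of this result motivate our work. First, each weight vector depends on the previous outcome, so calibration takes $M$ consecutive steps even if many experiments could run at once. Second, the distance of interest may be far smaller than the KPIs. In their experiments it is below 4, while each KPI exceeds 100. A guarantee relative to the compromise distance is then more informative than an additive one.

We therefore ask: *how many times must the weights be revised to come within a given factor of the compromise distance?* We allow any symmetric norm, and we treat the dispatcher as an exact black box. Our contributions are as follows.

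1. We define an explicit quantity $\Gamma(R,N)$ from the values of the norm on 0–1 vectors. With $R$ rounds of $N$ tests, a perturbed debt policy attains the ratio $1+\epsilon+\tilde O(\Gamma)$ with high probability, for any fixed $\epsilon>0$ (Theorem 1). With exact feedback, this does not depend on the ranges of the KPIs.
2. Every calibration procedure has worst-case ratio $\tilde\Omega(\Gamma)$, even with exact feedback and even if its lottery uses untested weights (Theorem 2).
3. We evaluate the resulting number of rounds (Corollary 2). With sufficiently many tests per round, the exponent of $K$ is $1/3$ throughout $1<p\le2$ and then increases to $1/2$. For the total debt of the worst $m_0$ KPIs, with $m_0$ at most a small constant fraction of $K$, the answer is $\min\{K^{1/2},(K^2/m_0)^{1/3}\}$ up to logarithmic factors.

The utopia point matters because it makes all expected debts nonnegative. The optimal weighted debt then rises whenever a weight rises, and it can serve as a measure of progress.

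Section 2 reviews related work. Section 3 presents the model, the policy and the lower bound. Section 4 treats sampled and multi-period environments, Section 5 applies the results to specific penalties, and Section 6 concludes. Proofs are in Appendix A.

## 2. Literature Review

Compromise solutions were introduced by Yu (1973). Debt-based and dual-based policies for stochastic allocation were developed by Agrawal and Devanur (2015), Zhong et al. (2018), Jiang et al. (2023) and Lyu et al. (2024). These policies update after each sample and have additive or asymptotic guarantees. We adopt the model of the last paper and study the number of updates.

For $p=\infty$, our problem is min-max resource sharing. The iteration bounds of Plotkin et al. (1995) depend on the *width*, the largest possible load relative to the optimum. Grigoriadis and Khachiyan (1996) and Garg and Könemann (2007) removed this dependence, using $\tilde O(K)$ sequential steps at fixed accuracy. Grigoriadis and Khachiyan also showed that this is nearly optimal for their class of price-directive methods with unrestricted blocks; see Klein and Young (2015) for related lower bounds. Polylogarithmically many rounds suffice when the constraint matrix is explicit (Luby and Nisan 1993). Our bounds are width-independent and sublinear in $K$, although we keep the unrestricted weighted-sum oracle.

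In parallel convex optimization, Nemirovski (1994) proved lower bounds with a chain of random functions that is revealed gradually; see also Diakonikolas and Guzmán (2020). Our first hard family adapts this idea to nonnegative debts. Duchi et al. (2012) and Bubeck et al. (2019) obtained upper bounds by randomized smoothing. The latter paper uses a Gaussian change of measure, as we do, and needs $\tilde O(K^{1/3}w^{2/3})$ rounds, where $w$ is the Lipschitz constant times the radius, divided by the accuracy. For the dual of our Euclidean problem, $w$ is unbounded, and it is already of order $\sqrt K$ in Example 1. Dubois-Taine et al. (2022) accelerated the Frank–Wolfe method with perturbed linear oracles called in parallel. Their bound is additive and depends on the size of the feasible set. Parshakova et al. (2025) combined responses to multiplicatively perturbed prices for primal recovery, which is close in spirit to our output step.

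Our upper bound also uses the two-potential idea behind width reduction, developed for least-squares oracles by Christiano et al. (2011) and Adil et al. (2019). Our surrogate penalty combines three known ideas: the reduction of symmetric norms to sums of largest coordinates (Chakrabarty and Swamy 2019), capped weights (Warmuth and Kuzmin 2008), and approximation by norms with nearly monotone gradients (Kesselheim et al. 2024). To our knowledge, the norm-by-norm trade-off among rounds, tests and relative accuracy has not been determined before.

## 3. Models and Analysis: Calibration in Rounds

### 3.1. Problem Description

A scenario $\omega\sim\Psi$ is observed, a decision $x\in\mathcal X(\omega)$ is made, and bounded KPIs $f_1(x,\omega),\dots,f_K(x,\omega)$ are collected, where $K\ge2$. The utopia value $U_k$ is the largest attainable expectation of $f_k$. The debt of a possibly randomized decision rule is $U-\mathbf E[f]$. The closure $\mathcal D$ of the set of debts is a compact convex subset of $\mathbb R^K_{\ge0}$.

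Given a nonzero weight vector $z\ge0$, the *dispatcher* maximizes $z^\top f$ in each scenario, with a fixed measurable tie-breaking rule. Its debt $d(z)\in\mathcal D$ satisfies
$$z^\top d(z)=h(z):=\min_{d\in\mathcal D}z^\top d.\tag{1}$$
A lottery $\mu$ over weight vectors has debt $d(\mu):=\int d(z)\,\mu(\mathrm dz)$.

The penalty $\phi$ is a *symmetric norm*: it is invariant under permutations and sign changes of the coordinates. We normalize $\phi(e_1)=1$. The compromise distance is $\phi^*:=\min_{d\in\mathcal D}\phi(d)$, attained at some $d^*$.

An *$(R,N)$-procedure* knows $K$, $U$ and $\phi$. In each of $R$ rounds it chooses $N$ weight vectors, using earlier answers and its own randomness, and then learns their debts. It finally outputs a lottery $\mu$, with the aim of making $\phi(d(\mu))$ a small multiple of $\phi^*$.

**Example 1.** An unprofitable trip must go to one of $K$ driver groups, and $f_k$ indicates that group $k$ is spared. Then $U=\mathbf 1$, the set $\mathcal D$ is the simplex, and the dispatcher picks a group of smallest weight. A lottery over $R\le K$ weight vectors reaches at most $R$ groups, so its Euclidean penalty is at least $\sqrt{K/R}\,\phi^*$. In contrast, perturbing equal weights by i.i.d. continuous noise attains $\phi^*$ at once. ■

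Perturbation reveals alternatives whose weighted values are nearly tied. The difficulty comes from alternatives that appear only after others have been priced out. To quantify it, let $a_m:=\phi(e_1+\dots+e_m)$ and define
$$\kappa(m):=\frac{a_m/m}{a_K/K},\qquad g_{R,N}(m):=\frac m{RN}+\min\Big\{\frac m{R^2},\sqrt{\frac m{R^3}}\Big\},$$
$$\Gamma(R,N):=\max_{m\in\{1,\dots,K\}}\kappa(m)\min\{1,g_{R,N}(m)\}.\tag{2}$$
The factor $\kappa(m)$ is the increase in penalty when a fixed total debt falls on $m$ KPIs instead of all $K$. Informally, $\min\{1,g_{R,N}(m)\}$ is the fraction of the debt that a procedure can be forced to leave on $m$ KPIs.

Throughout, vector inequalities, the product $\circ$, and $\exp$ and $\log$ of vectors are coordinatewise. We write $T_m(y)$ for the sum of the $m$ largest coordinates of $y\ge0$.

### 3.2. Policy and Performance Guarantee

The weights are gradients of a surrogate penalty. After a common rescaling, which does not affect the weighted-sum problem, they never decrease as debts accumulate.

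**Lemma 1.** *For $0<\delta\le1/30$, there is a convex, positively homogeneous function $\hat\phi$ on $\mathbb R^K_{\ge0}$, continuously differentiable on $\mathbb R^K_{>0}$, such that:*

*(a) $\phi\le\hat\phi\le e^{6\delta}\phi$;*

*(b) $\nabla\hat\phi\ge(\delta a_K/K)\mathbf 1$;*

*(c) $A\nabla\hat\phi$ is coordinatewise nondecreasing on $\mathbb R^K_{>0}$, for some positive nondecreasing scalar function $A$ that is homogeneous of degree $D=O(\delta^{-2}\log^2(K/\delta))$.*

For the $\ell_p$ norm with finite $p$, the choice $\hat\phi(W)=\|W\|_p+\delta K^{1/p-1}\|W\|_1$ has these properties with $A=\|W\|_p^{p-1}$ and $D=p-1$. For $p=2$, the weight is then the normalized debt vector of Lyu et al. (2024) plus a small constant.

**Perturbed Debt (PD) policy.** Given $\epsilon\in(0,1]$ and $\nu\in(0,1)$, set
$$\delta=\epsilon/30,\qquad\Lambda=\log(4KRN/\nu),\qquad\sigma=\delta/\sqrt{2\Lambda},\qquad W_1=(\delta/a_K)\mathbf 1.$$
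For $r=1,\dots,R$, do:

1. Compute $z_r=\nabla\hat\phi(W_r)$.
2. Test the weights $Z_{r,j}=z_r\circ\exp(\sigma\xi_{r,j})$ for $j=1,\dots,N$, where the $\xi_{r,j}$ are fresh independent standard Gaussian vectors.
3. Receive a report $\tilde d_r\ge0$ of the batch average $d_r:=\frac1N\sum_jd(Z_{r,j})$. If $\tilde d_r=0$, return the uniform lottery on this batch. Otherwise set $\gamma_r=1/(R\,z_r^\top\tilde d_r)$.
4. Starting from $W=W_r$, raise each coordinate $W_k$ at speed $\gamma_r\tilde d_{r,k}$ for one unit of time. *Freeze* coordinate $k$ for the rest of the round as soon as $\partial_k\hat\phi(W)$ reaches $e^\delta z_{r,k}$. Let $W_{r+1}$ be the end point and $S_r$ the set of frozen coordinates.

Finally, choose a probability vector $\lambda$ that minimizes $\phi(\sum_r\lambda_r\tilde d_r)$. The output lottery picks round $r$ with probability $\lambda_r$ and then a uniformly random weight from its batch.

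Freezing leaves part of the debt unrecorded. The main work is to show that this part is spread over many KPIs.

**Theorem 1.** *Let $\phi$ be a symmetric norm, let the dispatcher satisfy (1), and suppose that $d_r\le\tilde d_r\le d_r+\eta\mathbf 1$ in every round. With probability at least $1-\nu$, the output of policy PD satisfies*
$$\phi(d(\mu))\le\big(1+\epsilon+C\,\Gamma(R,N)\big)\,(\phi^*+2\eta a_K),\qquad C=O\Big(\epsilon^{-8}\log^8\frac{KRN}{\epsilon\nu}\Big).\tag{3}$$
*The implied constant is absolute. With exact reports, $\eta=0$.*

The policy needs only the average outcome of each batch. It needs no estimate of $\phi^*$ or of the size of $\mathcal D$.

### 3.3. A Matching Lower Bound

**Theorem 2.** *Let $\phi$ be a symmetric norm and $b=\lceil\log_2(32KRN)\rceil$. For every $(R,N)$-procedure, there is a single-scenario instance with $\phi^*>0$ on which, with probability at least $3/4$,*
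$$\frac{\phi(d(\mu))}{\phi^*}\ge\frac{\Gamma(4bR,N)}{34}\ge\frac{\Gamma(R,N)}{544\,b^2}.\tag{4}$$
*The same bound holds for $\phi(\mathbf E[d(\mu)])/\phi^*$, where the expectation is over the procedure's randomness.*

Every ratio is at least 1. Theorems 1 and 2 therefore show that the best ratio that can be guaranteed with probability $2/3$ is $1+\Gamma(R,N)$, up to factors polylogarithmic in $KRN$, uniformly over all symmetric norms.

## 4. Sampled and Multi-Period Environments

Suppose that each KPI takes values in an interval of length $\bar\Delta$. In round $r$, draw $M$ fresh scenarios and dispatch each with an independent, uniformly chosen weight from the batch. Let $\bar d_r$ be the average of the realized vectors $U-f$, and report
$$\tilde d_r=\big(\bar d_r+\tfrac\eta2\mathbf 1\big)^+,\qquad\eta=\bar\Delta\sqrt{2\Lambda/M}.$$

**Corollary 1.** *With these reports, (3) holds with probability at least $1-2\nu$.*

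Thus sampling error can be reduced by enlarging each round, without adding rounds. We do not claim that the total of $RM$ scenarios is optimal.

In the multi-period model of Lyu et al. (2024), let $\mathcal D$ be the closure of the set of debts of randomized non-anticipative policies. A scenario is now a sample path, and the dispatcher solves the weighted-sum dynamic program. If it does so exactly, as their multi-period theorem also assumes, then (1) holds. Theorem 1 and Corollary 1 apply unchanged, with $\bar\Delta$ the range of the KPI totals. The number of rounds does not depend on the horizon.

## 5. Application: $\ell_p$ and Worst-Group Penalties

For $\alpha>1$, let $R_\alpha(N)$ be the least $R$ for which some $(R,N)$-procedure achieves $\phi(d(\mu))\le\alpha\phi^*$ with probability at least $2/3$ on every instance.

**Corollary 2.** *Fix $\alpha>1$ and let $N$ be at most a fixed polynomial in $K$. Up to factors polylogarithmic in $K$, and constants that may depend on $\alpha$, $p$ and the polynomial, $R_\alpha(N)$ is as follows.*

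| Penalty | $R_\alpha(N)$ |
|---|---|
| $\ell_p$, fixed $1<p\le2$ | $K/N+K^{1/3}$ |
| $\ell_p$, fixed $2\le p<\infty$ | $K/N+K^{(p-1)/(2p-1)}$ |
| $\ell_\infty$ | $K/N+K^{1/2}$ |
| $T_{m_0}$, $\ m_0\le K/(35\alpha)$ | $K/N+\min\{K^{1/2},(K^2/m_0)^{1/3}\}$ |

*For every symmetric norm, $R_\alpha(N)=\tilde O(K/N+K^{1/2})$.*

The case $p=1$ is excluded because equal weights are then optimal and no test is needed.

For each penalty in the table, a procedure that tests one weight per update needs $\tilde\Omega(K)$ updates. This includes the policy of Lyu et al. (2024). Parallel tests give a nearly proportional speed-up until the second term takes over, so $\tilde O(K)$ tests in total suffice to reach the smallest order of rounds.

The theorems also describe a platform that must stop early. Let $1/p+1/q=1$. By (12) below, the best $\ell_p$ ratio after $R$ rounds is
$$\tilde\Theta\bigg(1+\Big(\frac K{\min\{RN,\ R^{1+\min\{q,2\}}\}}\Big)^{1/q}\bigg).$$
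In the Euclidean case, the second term is $\sqrt{K/R}$ with one test per round and $\sqrt{K/R^3}$ with $R^2$ tests per round.

## 6. Conclusion

For an exact black-box dispatcher and any symmetric norm, we have determined how rounds and tests trade off against the distance to the utopia point, up to polylogarithmic factors. The choice of penalty governs how much of the calibration can run in parallel.

The results are asymptotic in $K$ and offer no numerical improvement for a model with four KPIs. We have not optimized the logarithms or the dependence on $\epsilon$, and we do not count computation between rounds. The upper bound uses the exactness in (1), so it does not cover myopic dispatch heuristics. The lower bound uses abstract decision sets, and a known matching structure might allow fewer rounds.

## References

Adil, D., R. Kyng, R. Peng, S. Sachdeva. 2019. Iterative refinement for $\ell_p$-norm regression. *Proc. SODA*.

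Agrawal, S., N. R. Devanur. 2015. Fast algorithms for online stochastic convex programming. *Proc. SODA*.

Bubeck, S., Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. 2019. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*. arXiv:1906.10655.

Chakrabarty, D., C. Swamy. 2019. Approximation algorithms for minimum norm and ordered optimization problems. *Proc. STOC*.

Christiano, P., J. A. Kelner, A. Mądry, D. A. Spielman, S.-H. Teng. 2011. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proc. STOC*.

Diakonikolas, J., C. Guzmán. 2020. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research* **21**.

Dubois-Taine, B., F. Bach, Q. Berthet, A. Taylor. 2022. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. *NeurIPS*. arXiv:2205.12751.

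Duchi, J. C., P. L. Bartlett, M. J. Wainwright. 2012. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization* **22**(2) 674–701.

Garg, N., J. Könemann. 2007. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing* **37**(2) 630–652.

Grigoriadis, M. D., L. G. Khachiyan. 1996. Coordination complexity of parallel price-directive decomposition. *Mathematics of Operations Research* **21**(2) 321–340.

Jiang, J., S. Wang, J. Zhang. 2023. Achieving high individual service levels without safety stock? Optimal rationing policy of pooled resources. *Operations Research* **71**(1) 358–377.

Kesselheim, T., M. Molinaro, S. Singla. 2024. Supermodular approximation of norms and applications. *Proc. STOC*.

Klein, P., N. E. Young. 2015. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* **44**(4) 1154–1172.

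Luby, M., N. Nisan. 1993. A parallel approximation algorithm for positive linear programming. *Proc. STOC*.

Lyu, G., W. C. Cheung, C.-P. Teo, H. Wang. 2024. Multiobjective stochastic optimization: A case of real-time matching in ride-sourcing markets. *Manufacturing & Service Operations Management* **26**(2).

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* **10**(4) 451–463.

Parshakova, T., Y. Bai, G. van Ryzin, S. Boyd. 2025. Multiple approximate-response agents (MARA): Fast near-optimal primal recovery for distributed optimization. arXiv:2503.12221.

Plotkin, S. A., D. B. Shmoys, É. Tardos. 1995. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* **20**(2) 257–301.

Warmuth, M. K., D. Kuzmin. 2008. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research* **9** 2287–2320.

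Yu, P.-L. 1973. A class of solutions for group decision problems. *Management Science* **19**(8) 936–946.

Zhong, Y., Z. Zheng, M. C. Chou, C.-P. Teo. 2018. Resource pooling and allocation policies to deliver differentiated service. *Management Science* **64**(4) 1555–1573.

# Appendix

## A. Proofs of Main Results

A symmetric norm is nondecreasing on $\mathbb R^K_{\ge0}$. Deleting the coordinates outside a nonempty set $I$, and averaging over permutations of $I$, gives
$$\phi(y)\ge\frac{a_{|I|}}{|I|}\sum_{k\in I}y_k\qquad(y\ge0).\tag{5}$$
In particular, $\phi(y)\ge\|y\|_\infty$ and $1\le a_K\le K$. Also, $\kappa(m)$ is nonincreasing and $m\kappa(m)$ is nondecreasing.

### A.1. Proof of Lemma 1

**Step 1: Reduction to a few sums of largest coordinates.** Let
$$\mathcal M=\{\lceil e^{j\delta}\rceil:\ j\in\mathbb Z,\ 0\le j\le\delta^{-1}\log K\},\qquad J=|\mathcal M|.$$
For each $i\in\{1,\dots,K\}$, some $m(i)\in\mathcal M$ lies in $[e^{-\delta}i,\,i]$. Hence $e^{-\delta}T_i\le T_{m(i)}\le T_i$.

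Let $\mathcal C$ consist of the nonzero vectors $(c_m)_{m\in\mathcal M}$ whose entries are nonnegative integer multiples of $\delta/(JK)$ and which satisfy $\sum_mc_mT_m\le\phi$ on $\mathbb R^K_{\ge0}$. Evaluation at $e_1$ gives $c_m\le1$, so $|\mathcal C|\le(1+JK/\delta)^J$.

Fix a nonzero $W\ge0$. Take a vector of dual norm one whose inner product with $W$ is $\phi(W)$. Sort its absolute values as $y_1\ge\dots\ge y_K$, and put $y_{K+1}=0$. By symmetry and the rearrangement inequality, $\sum_i(y_i-y_{i+1})T_i$ is at most $\phi$ on $\mathbb R^K_{\ge0}$ and equals $\phi$ at $W$. Replace each $T_i$ by $T_{m(i)}$, collect terms, and round the coefficients down. This gives $c\in\mathcal C$ with
$$\sum_mc_mT_m(W)\ge e^{-\delta}\phi(W)-\frac\delta K\|W\|_1\ge(1-2\delta)\phi(W)\ge e^{-3\delta}\phi(W).$$

**Step 2: Smoothing each sum.** Put $P=\delta^{-1}\log K$ and
$$\hat T_m(W)=\max\Big\{s^\top W:\ s\in[0,1]^K,\ \sum_ks_k^{1+1/P}\le m\Big\}.$$
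Indicator vectors of $m$-element sets are feasible. By Hölder's inequality, every feasible $s$ has $\sum_ks_k\le mK^{1/(P+1)}\le e^\delta m$. Thus $T_m\le\hat T_m\le e^\delta T_m$.

For $W>0$, let $\theta_m(W)$ be the largest solution $\theta>0$ of $\sum_k\min\{1,W_k/\theta\}^{P+1}=m$. It is nondecreasing in $W$ and homogeneous of degree one. The vector $s_k=\min\{1,W_k/\theta_m\}^P$ meets the constraint with equality. It is also the unique maximizer over $[0,1]^K$ of the strictly concave Lagrangian
$$s^\top W-\frac{P\theta_m}{P+1}\sum_ks_k^{1+1/P}.$$
It is therefore the unique maximizer in the definition of $\hat T_m$. Consequently, $\hat T_m$ is continuously differentiable on $\mathbb R^K_{>0}$, and
$$\theta_m^P\,\partial_k\hat T_m=\min\{\theta_m,W_k\}^P$$
is nondecreasing in $W$.

**Step 3: Aggregation.** Let $Q=\delta^{-1}J\log(1+JK/\delta)$, and define
$$F_c=\sum_mc_m\hat T_m,\qquad F=\Big(\sum_{c\in\mathcal C}F_c^Q\Big)^{1/Q},\qquad\hat\phi(W)=e^{3\delta}F(W)+\frac{\delta a_K}K\|W\|_1.$$
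These functions are convex, nondecreasing, positively homogeneous, and continuously differentiable on $\mathbb R^K_{>0}$. Since $|\mathcal C|^{1/Q}\le e^\delta$, Steps 1 and 2 give $e^{-3\delta}\phi\le F\le e^{2\delta}\phi$. Together with (5), this proves (a). Part (b) is immediate.

For (c), take $A=F^{Q-1}\prod_{m\in\mathcal M}\theta_m^P$. It is nondecreasing and homogeneous of degree $D=Q-1+JP\le2Q$. Moreover,
$$A\nabla F=\sum_{c\in\mathcal C}F_c^{Q-1}\sum_mc_m\Big(\prod_{m'\ne m}\theta_{m'}^P\Big)\,\theta_m^P\nabla\hat T_m$$
is a sum of products of nonnegative nondecreasing functions. Hence $A\nabla\hat\phi$ is nondecreasing. ■

### A.2. Proofs of Theorem 1 and Corollary 1

If $\phi^*=0$, then $h\equiv0$. Every positive weight then has zero debt, and the claim holds. So assume $\phi^*>0$. Then $h(z)>0$ for $z>0$, and valid reports are nonzero.

We first show that raising the weights of a set of KPIs increases a potential in proportion to the Euclidean norm of their shares of the weighted debt. We then bound the total increase of this potential, use it to control the unrecorded debt, and evaluate the output.

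**Step 1: The potential.** Let $\psi(x)=\log h(e^x)$. Because $\mathcal D\subset\mathbb R^K_{\ge0}$, the function $\psi$ is nondecreasing. It also satisfies $\psi(x+c\mathbf 1)=\psi(x)+c$, so it is Lipschitz. By (1), $d(z)$ is a supergradient of the concave function $h$. Thus, for almost every $x$,
$$\nabla\psi(x)=\frac{e^x\circ d(e^x)}{h(e^x)},\tag{6}$$
which is a probability vector.

For a standard Gaussian vector $\xi$, define
$$L(x)=\mathbf E[\psi(x+\sigma\xi)],\qquad\pi(x)=\nabla L(x)=\mathbf E[\nabla\psi(x+\sigma\xi)].$$
The function $L$ is nondecreasing and satisfies $L(x+c\mathbf 1)=L(x)+c$.

**Lemma 2.** *If $x'\ge x+\delta\mathbf 1_S$, then*
$$\|\pi(x)\circ\mathbf 1_S\|_2\le\frac{8\Lambda}\delta\big(L(x')-L(x)\big)+e^{-\Lambda}.$$

*Proof.* Let $\rho$ be the left side. We may assume $\rho>0$. Put $v=\pi(x)\circ\mathbf 1_S/\rho$ and $G(\xi)=v^\top\nabla\psi(x+\sigma\xi)$. Then $0\le G\le1$ and $\mathbf E[G(\xi)]=\rho$.

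Let $t_0=1/\sqrt{8\Lambda}$ and $0\le t\le t_0$. Outside an event of probability at most $e^{-\Lambda}$, we have $v^\top\xi\ge-\sqrt{2\Lambda}$, and hence $e^{tv^\top\xi-t^2/2}\ge e^{-9/16}>1/2$. A Gaussian change of measure gives
$$v^\top\pi(x+t\sigma v)=\mathbf E\big[G(\xi)\,e^{tv^\top\xi-t^2/2}\big]\ge\tfrac12(\rho-e^{-\Lambda}).$$
Since $t_0\sigma=\delta/(4\Lambda)\le\delta$, we have $x+t_0\sigma v\le x'$. Integrating over $t$ and using monotonicity yields $L(x')-L(x)\ge\frac\delta{8\Lambda}(\rho-e^{-\Lambda})$. ■

**Step 2: Recorded debt and frozen coordinates.** While coordinate $k$ moves in round $r$, we have $\partial_k\hat\phi\le e^\delta z_{r,k}$. So $\hat\phi$ increases by at most $e^\delta\gamma_rz_r^\top\tilde d_r=e^\delta/R$ in that round. Therefore
$$\phi(W_{R+1})\le\hat\phi(W_{R+1})\le\delta e^{6\delta}+e^\delta\le e^{3\delta}.\tag{7}$$
In particular, $W_{R+1}\le2\cdot\mathbf 1\le(2K/\delta)W_1$.

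Put $z_{R+1}=\nabla\hat\phi(W_{R+1})$. Convexity and homogeneity give
$$z_r^\top y\le\hat\phi(y)\le e^{6\delta}\phi(y)\qquad(y\ge0).\tag{8}$$
By (8) and Lemma 1(b), every coordinate of every $z_r$ lies in $[\delta/K,\,2]$.

Set $x_r=\log(A(W_r)z_r)$ and $H=\delta^{-1}(D+1)\log(2K/\delta)$. The bounds just obtained, with the monotonicity and homogeneity of $A$, imply
$$x_{R+1}\le x_1+\delta H\mathbf 1.$$
By Lemma 1(c), $x_{r+1}\ge x_r$. If coordinate $k$ freezes at the point $W'$ in round $r$, then
$$A(W_{r+1})z_{r+1,k}\ge A(W')\,\partial_k\hat\phi(W')\ge e^\delta A(W_r)z_{r,k}.$$
Thus $x_{r+1}\ge x_r+\delta\mathbf 1_{S_r}$, and *each coordinate belongs to at most $H$ of the sets $S_r$*.

Summing Lemma 2 over the rounds gives
$$\sum_r\|\pi(x_r)\circ\mathbf 1_{S_r}\|_2\le8\Lambda H+Re^{-\Lambda}\le9\Lambda H.$$
Hence there is a set $\mathcal G$ of at least $(1-\delta)R$ rounds with
$$\|\pi(x_r)\circ\mathbf 1_{S_r}\|_2\le\frac{9\Lambda H}{\delta R}\qquad(r\in\mathcal G).\tag{9}$$

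**Step 3: Unrecorded debt.** Define the probability vectors
$$\hat\pi_r=\frac1N\sum_{j=1}^N\frac{Z_{r,j}\circ d(Z_{r,j})}{h(Z_{r,j})}.$$
The vectors $x_r$ and $\log z_r$ differ by a multiple of $\mathbf 1$. So, by (6), the summands are conditionally i.i.d. with mean $\pi(x_r)$, given the past.

Let $\mathcal E$ be the event that, for all $r$, $j$ and $k$,
$$e^{-\delta}z_r\le Z_{r,j}\le e^\delta z_r,\qquad\hat\pi_{r,k}\le2\pi_k(x_r)+\Lambda/N.$$
The first family of inequalities fails with probability at most $2KRNe^{-\Lambda}$. For the second, use $\mathbf E[e^X]\le e^{2\mathbf E[X]}$ for $X\in[0,1]$. Markov's inequality then bounds its failure probability by $KRe^{-\Lambda}$. Thus $\Pr(\mathcal E)\ge1-\nu$. The rest of the argument is deterministic on $\mathcal E$.

Let $u=\frac1R\sum_{r\in\mathcal G}\hat\pi_r\circ\mathbf 1_{S_r}$. Fix a set $I$ of $m$ coordinates, and put $m_r=|I\cap S_r|$. These integers sum to at most $Hm$, so
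$$\sum_r\sqrt{m_r}\le\min\{Hm,\sqrt{RHm}\}\le H\min\{m,\sqrt{Rm}\}.$$
By (9) and the Cauchy–Schwarz inequality,
$$\sum_{k\in I}u_k\le\frac1R\sum_{r\in\mathcal G}\Big(\frac{18\Lambda H}{\delta R}\sqrt{m_r}+\frac{\Lambda m_r}N\Big)\le\frac{18\Lambda H^2}\delta\,g_{R,N}(m).$$
Since also $\|u\|_1\le1$, we obtain $T_m(u)\le18\Lambda H^2\delta^{-1}\min\{1,g_{R,N}(m)\}$.

Sort $u$ in decreasing order and split it into the blocks of ranks $[2^j,2^{j+1})$. There are at most $\log_2(2K)$ blocks. Block $j$ has at most $2^j$ entries, each at most $T_{2^j}(u)/2^j$. The triangle inequality and (2) give
$$\frac K{a_K}\,\phi(u)\le\sum_j\kappa(2^j)\,T_{2^j}(u)\le\frac{18\Lambda H^2\log_2(2K)}\delta\,\Gamma(R,N).\tag{10}$$

**Step 4: Evaluation of the output.** We have $z_r^\top\tilde d_r\ge z_r^\top d_r\ge h(z_r)$ and $h(Z_{r,j})\le e^\delta h(z_r)$. With Lemma 1(b), this gives
$$\gamma_rd_{r,k}\le\frac{d_{r,k}}{R\,h(z_r)}\le\frac{e^{2\delta}\hat\pi_{r,k}}{R\,z_{r,k}}\le\frac{e^{2\delta}K}{\delta a_K}\cdot\frac{\hat\pi_{r,k}}R.$$
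For $k\notin S_r$, we also have $\gamma_rd_{r,k}\le W_{r+1,k}-W_{r,k}$. Hence
$$\sum_{r\in\mathcal G}\gamma_rd_r\le W_{R+1}+\frac{e^{2\delta}K}{\delta a_K}\,u.\tag{11}$$

Next, (1) implies $z_r^\top d(Z_{r,j})\le e^\delta Z_{r,j}^\top d^*\le e^{2\delta}z_r^\top d^*$. By (8), $z_r^\top\tilde d_r\le e^{8\delta}(\phi^*+\eta a_K)$. Therefore
$$\sum_{r\in\mathcal G}\gamma_r\ge\frac{(1-\delta)e^{-8\delta}}{\phi^*+\eta a_K}\ge\frac{e^{-10\delta}}{\phi^*+\eta a_K}.$$

Let $\lambda'$ be the probability vector proportional to $\gamma_r$ on $\mathcal G$ and zero elsewhere. Put $C=36\Lambda H^2\delta^{-2}\log_2(2K)$, which has the order stated in (3). Since $e^{13\delta}\le1+\epsilon\le2$, inequalities (7), (10) and (11) yield
$$\phi\Big(\sum_r\lambda'_rd_r\Big)\le\big(1+\epsilon+C\,\Gamma(R,N)\big)(\phi^*+\eta a_K).$$
The policy's own choice $\lambda$ satisfies
$$\phi\Big(\sum_r\lambda_rd_r\Big)\le\phi\Big(\sum_r\lambda_r\tilde d_r\Big)\le\phi\Big(\sum_r\lambda'_r\tilde d_r\Big)\le\phi\Big(\sum_r\lambda'_rd_r\Big)+\eta a_K.$$
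This proves Theorem 1. ■

*Proof of Corollary 1.* The policy is defined for arbitrary nonnegative reports, and the bound on $\Pr(\mathcal E)$ does not use their accuracy. Conditionally on the batch, Hoeffding's inequality gives $\Pr(|\bar d_{r,k}-d_{r,k}|>\eta/2)\le2e^{-\Lambda}$. So all reports are valid with probability at least $1-\nu$. The preceding argument applies on the intersection of this event with $\mathcal E$. ■

### A.3. Proof of Theorem 2

**Step 1: A common reduction.** Each instance is a finite ordered list of nonzero debt vectors, called *options*. The decisions are their mixtures, the KPIs are $f=2K\mathbf 1-d$, and the dispatcher returns the first option that minimizes $z^\top d$.

Every list begins with the $K$ *specialists* $K(\mathbf 1-e_k)$. They ensure that the utopia point is exactly $2K\mathbf 1$. Each has total debt at least $K$ on any set containing $\{1,2\}$. Every list ends with a *balanced option* $c\mathbf 1$.

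**Lemma 3.** *Consider a random list from a finite family. Suppose each list has a set $I$ of at most $\bar m$ coordinates on which every option other than the balanced one has total debt at least $\beta K$. Suppose also that a weight drawn from the procedure's output selects the balanced option with overall probability at most $1/8$. Then, on some list, with probability at least $3/4$,*
$$\frac{\phi(d(\mu))}{\phi^*}\ge\frac\beta{2c}\,\kappa(m)\min\{1,m/\bar m\}\qquad\text{for all }m\in\{1,\dots,K\}.$$
*The same bound holds with $\mathbf E[d(\mu)]$ in place of $d(\mu)$.*

*Proof.* Fix a list on which the selection probability is at most $1/8$. By Markov's inequality, with probability at least $3/4$ the output $\mu$ selects the balanced option with probability at most $1/2$. In that case, $d(\mu)$ has total at least $\beta K/2$ on $I$. The vector $\mathbf E[d(\mu)]$ has this property as well.

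By (5) and $\phi^*\le ca_K$, the ratio is at least $\beta\kappa(|I|)/(2c)$. The two monotonicity properties of $\kappa$ give $\kappa(|I|)\ge\kappa(m)\min\{1,m/|I|\}$. ■

From now on, let $n=4bR$ and let $m$ attain the maximum in $\Gamma(n,N)$. We rescale each weight vector so that its coordinates have average one.

**Step 2: A family that requires many rounds.** Let $B=\min\{n^2,\max\{1,\lfloor m/n\rfloor\}\}$. There are $n$ *plans*, each with $B$ pairs of coordinates. All $2nB$ coordinates are drawn independently and uniformly from $\{1,\dots,K\}$. For each way of choosing one coordinate from each of its pairs, say $k_1,\dots,k_B$, plan $i$ offers the option
$$\frac in\,\mathbf 1+\frac K{n\sqrt B}\,(e_{k_1}+\dots+e_{k_B}).$$
The options are listed by plan, and within a plan in a fixed order of the choices. The balanced option is $2\cdot\mathbf 1$.

Fix a weight vector $z$. For a random pair $(k,k')$, let $Y=\min\{z_k,z_{k'}\}$. Then
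$$\mathbf E[Y]\le1,\qquad\mathbf E[Y^2]\le\mathbf E[z_kz_{k'}]=1.$$
The choice within each pair thus bounds the variance, however uneven $z$ is.

Let $X_i$ be $B^{-1/2}$ times the sum of the centered values of $Y$ over the pairs of plan $i$. The best option of plan $i$ has weighted debt
$$\frac Kn\big(i+X_i+\sqrt B\,\mathbf E[Y]\big).$$
The $X_i$ are independent, with mean zero and variance at most one. Cantelli's inequality gives $\Pr(X_i>1)\le1/2$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\mathbf E[e^{-tX_i}]\le e^{t^2/2}$ for $t\ge0$. Hence $\Pr(X_i\le-t)\le e^{-t^2/2}$.

For an integer $0\le i_0\le n-2b$, call $z$ *regular at $i_0$* if both of the following hold:

- some $i\in(i_0,i_0+b]$ has $X_i\le1$;
- every $i>i_0+2b$ has $i+X_i>i_0+b+1$.

This event involves only the plans after $i_0$. Since $b\ge6$, it fails with probability at most
$$2^{-b}+\sum_{t\ge b}e^{-t^2/2}\le2^{1-b}.$$
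When it holds, some plan in $(i_0,i_0+b]$ is strictly better than every plan after $i_0+2b$. Its weighted debt is also below $2K$, because $i_0+b+1<n$ and $\sqrt B\le n$. The dispatcher therefore returns a specialist or an option from the first $i_0+2b$ plans.

Treat the final draw from $\mu$ as a single query in round $R+1$, and note that $2b(R+1)\le n$. Consider an auxiliary run in which the queries of round $r$ are answered using only the specialists and the first $2br$ plans. In this run, the queries of round $r$ are independent of the plans after $2b(r-1)$. Hence, except with probability $(RN+1)2^{1-b}\le1/8$, every query of every round $r$ is regular at $2b(r-1)$. On that event, induction over the rounds shows that the true run coincides with the auxiliary run. In particular, the final draw does not select the balanced option.

Apply Lemma 3 with $I$ consisting of $1$, $2$ and all drawn coordinates. We may take $\bar m=3nB$, $\beta=\sqrt B/n$ and $c=2$, so the ratio is at least
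$$\frac{\sqrt B}{4n}\,\kappa(m)\min\Big\{1,\frac m{3nB}\Big\}.$$
If $m<n$, then $B=1$ and this equals $\kappa(m)\,m/(12n^2)$. If $m\ge n$, then $nB\le m$ and $B\ge\min\{n^2,m/(2n)\}$. In both cases the ratio is at least
$$\frac{\kappa(m)}{17}\min\Big\{1,\ \frac m{n^2},\ \sqrt{\frac m{n^3}}\Big\}.$$

**Step 3: A family that requires many tests.** Draw $nN$ independent uniform coordinates, and list the option $(K/4)e_k$ for each drawn coordinate $k$. The balanced option is $\mathbf 1$.

A fixed $z$ selects the balanced option only if $z_k>4$ at every drawn coordinate. This has probability at most $4^{-nN}$. By averaging, the same bound holds for a draw from any fixed lottery.

All answers belong to a fixed set of at most $2K+1$ vectors. Once its randomness is fixed, the procedure therefore has at most $(2K+1)^{RN}$ possible outputs. Summing over them, the probability that its actual output selects the balanced option is at most
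$$(2K+1)^{RN}\,4^{-nN}\le1/8.$$
Apply Lemma 3 with $I$ consisting of $1$, $2$ and the drawn coordinates, and with $\bar m=2nN$, $\beta=1/4$ and $c=1$. The ratio is at least
$$\frac{\kappa(m)}{16}\min\Big\{1,\frac m{nN}\Big\}.$$

**Step 4: Combination.** For $y,y'\ge0$, we have $\min\{1,y+y'\}\le\min\{1,y\}+\min\{1,y'\}$. So one of the two families gives the ratio $\Gamma(n,N)/34$. Finally, $g_{4bR,N}\ge g_{R,N}/(16b^2)$, which gives the second inequality in (4). ■

### A.4. Proof of Corollary 2

Let $\bar\Gamma(R,N)=\max_m\kappa(m)\,g_{R,N}(m)$. Then $\Gamma\le\bar\Gamma$, and $\bar\Gamma(tR,N)\le\bar\Gamma(R,N)/t$ for $t\ge1$. We use the two theorems as follows.

- *Upper bounds.* If $\bar\Gamma(R_0,N)\le2$ for some $R_0\le2K$, then $R_\alpha(N)=\tilde O(R_0)$. This follows from Theorem 1 with $\epsilon=\min\{1,(\alpha-1)/2\}$, $\nu=1/3$ and $R=\lceil tR_0\rceil$, for a sufficiently large polylogarithmic $t$.
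- *Lower bounds.* If $R$ rounds suffice, then Theorem 2 gives $\Gamma(4bR,N)\le34\alpha$. We may assume $R\le K$, so that $b=O(\log K)$.

**General norms.** Since $\kappa(m)\le K/m$, we have $\bar\Gamma\le K/(RN)+K/R^2$. This proves the last assertion.

**$\ell_p$ norms.** Here $\kappa(m)=(K/m)^{1/q}$. Let $s=\min\{q,2\}$ and $V=\min\{RN,R^{1+s}\}$. The inequality $\min\{y,\sqrt y\}\le y^{1/s}$, applied to $y=m/R$, gives
$$g_{R,N}(m)\le\frac m{RN}+\Big(\frac m{R^{1+s}}\Big)^{1/s}.$$
Consequently,
$$\bar\Gamma(R,N)\le\frac K{RN}+\Big(\frac K{R^{1+s}}\Big)^{1/s},$$
and we may take $R_0=K/N+K^{1/(1+s)}$.

We also have
$$\Gamma(R,N)\le2(K/V)^{1/q},\qquad\text{and}\qquad\Gamma(R,N)\ge(K/V)^{1/q}\ \text{ if }V\le K.\tag{12}$$
The first inequality follows from the bound on $g_{R,N}$, because $\min\{1,y\}$ and $\min\{1,y^{1/s}\}$ are both at most $y^{1/q}$. For the second, take $m=RN$ if $V=RN$. Otherwise, take $m=R$ when $q\le2$ and $m=R^3$ when $q>2$.

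With $n=4bR$, the condition $\Gamma(n,N)\le34\alpha$ therefore forces $\min\{nN,n^{1+s}\}\ge K/(34\alpha)^q$. This matches the upper bound. The exponent $1/(1+s)$ is the one in the table.

**The penalty $T_{m_0}$.** Here $\kappa(m)=K/\max\{m,m_0\}$. The function $g_{R,N}(m)$ is nondecreasing and $g_{R,N}(m)/m$ is nonincreasing. So the maximum in $\bar\Gamma$ is attained at $m_0$, and
$$\bar\Gamma(R,N)=\frac K{RN}+K\min\{R^{-2},\ m_0^{-1/2}R^{-3/2}\}.$$
This gives the upper bound. Moreover, $\Gamma\ge\min\{K/m_0,\bar\Gamma\}$. Since $K/m_0\ge35\alpha$, the condition $\Gamma(n,N)\le34\alpha$ forces $\bar\Gamma(n,N)\le34\alpha$, which gives the lower bound. ■
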